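\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\begin{document}
\title{A Short Proof of the Value Formula for Zero-Sum Security Games with Additive Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Value Formula for Additive Security Games}
\institute{}
\maketitle

\begin{abstract}
We consider the zero-sum game in which an attacker strikes $k_a$ of $m$ targets, a defender protects $k_d$ of them, and the attacker gains the total cost of the unprotected targets that are struck. For positive costs given in sorted order, Emadi and Bhattacharya expressed the value as the largest entry of an explicit matrix and computed it in linear time. We give a short, self-contained proof of this result. The first index at which one explicit inequality holds determines a strategy for each player, and the two strategies guarantee the same payoff. The argument also proves the dual formula for the defender, after the removal of one side condition that makes its printed version false. Equal costs need no separate treatment.

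\keywords{Security Game, Zero-Sum Game, Saddle Point, Linear-Time Algorithm.}
\end{abstract}

\section{Introduction}

A \textit{security game} describes a defender who can protect only some of its targets against an attacker who can strike only some of them. When both players have several resources, their actions are subsets of the targets, and the payoff matrix can be exponentially large. If the utility is a sum over targets, however, only the probability with which each target is attacked or protected matters. This has led to several efficient solutions.

In~\cite{kcp}, Korzhyk, Conitzer and Parr solve general-sum additive games on $m$ targets in $\mathcal{O}(m^2)$ time by maintaining an equilibrium while the defender's budget grows. In~\cite{dr}, Dziubi\'nski and Roy study the zero-sum case as a hide-and-seek game and characterize the equilibrium marginals. In~\cite{eb19}, Emadi and Bhattacharya give closed forms and a quadratic algorithm for the zero-sum case. In~\cite{eb20}, they show that the value is the largest entry of an explicit matrix $U$, give a dual matrix $W$, and reduce the running time to $\mathcal{O}(m)$ for sorted costs. Their proof derives the shape of an optimal strategy by perturbation, evaluates each admissible shape, and shows that the resulting matrix is sparse. These steps are carried out once for each player. In~\cite{cb}, Clanin and Bhattacharya extend this structural approach to general-sum games.

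Two later works are closest to the present one. In~\cite{cw}, Constantinescu and Wattenhofer solve the attacker's max-min problem in linear time by water-filling. They lower a water level continuously, simulate this process with two pointers, and find the moment at which the guaranteed payoff is largest. In~\cite{bd}, Bahamondes and Dahan solve a more general hide-and-seek game, whose unit-capacity case is equivalent to the game considered here. They define two sequences of thresholds through an auxiliary maximization, prove that the sequences interlace, and obtain three equilibrium regimes by locating the hider's budget among them.

In this paper, we give a shorter proof of the value formula and the linear time bound of~\cite{eb20}, for positive sorted costs. Every entry of $U$ is a lower bound on the value and every entry of $W$ is an upper bound, so it is enough to find one number that occurs in both matrices. An entry is indexed by two breakpoints $j\le s$. We express $j$ in terms of $s$ by rounding, take the first $s$ that satisfies a single inequality, and read off the common entry. No perturbation or exchange argument is needed, and neither is a continuous process, an interlacing lemma, a sparsity lemma or the minimax theorem. The same argument proves the formula for $W$, from which one side condition has to be removed (Remark~\ref{rem:W}).

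The candidate strategies and the two matrices come from~\cite{eb20}, where the rounding is also used for one part of $U$. Locating a budget among thresholds is the idea of~\cite{bd}, and our thresholds have the same form as theirs. What we add is that, when the thresholds are indexed by $s$, they are explicit and their first crossing supplies the side conditions of both matrices at once.

Section~2 defines the game. Sections~3 and~4 verify the lower and upper bounds. Section~5 shows that they meet and gives the algorithm, and Section~6 concludes.

\section{Problem Formulation: The Game in Marginals}

The targets $1,\dots,m$ have costs $0<\phi_1\le\dots\le\phi_m$, given in this order as in~\cite{eb20}. Simultaneously, the attacker chooses a set $x$ of $k_a$ targets and the defender chooses a set $y$ of $k_d$ targets, where $1\le k_a\le m$ and $1\le k_d<m$. The defender pays $\sum_{i\in x\setminus y}\phi_i$ to the attacker. We write $v^*$ for the value in mixed strategies. Zero costs and the remaining budgets are dealt with in Appendix~B. Running times count arithmetic operations and comparisons.

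Let $n=m-k_d$ be the number of unprotected targets, and let $k=\max(k_a,n)$. Given mixed strategies, let $\alpha_i$ be the probability that target $i$ is attacked and $\beta_i$ the probability that it is unprotected. The expected payoff is
\[
v(\alpha,\beta)=\sum_{i=1}^m\phi_i\alpha_i\beta_i .
\]
For an integer $l$, put $P(l)=\{z\in[0,1]^m:\sum_i z_i=l\}$.

\begin{lemma}\label{lem:marg}
$P(l)$ is the set of vectors of inclusion probabilities of random $l$-element subsets of $\{1,\dots,m\}$.
\end{lemma}

This classical fact is proved in Appendix~A. It allows us to let the attacker choose $\alpha\in P(k_a)$ and the defender choose $\beta\in P(n)$.

We use the following notation, in which empty sums are zero:
\[
\phi_0=0,\qquad \Phi(j,l)=\sum_{i=j}^{l}\phi_i,\qquad c_s=\sum_{i=s}^m\frac1{\phi_i}.
\]
Thus
\begin{equation}\label{eq:c}
c_s\phi_s=1+c_{s+1}\phi_s\ge1\qquad(1\le s\le m).
\end{equation}
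A \textit{cell} is a pair $(j,s)$ with $1\le j\le s\le m$. At the cell $(j,s)$ we abbreviate
\[
a=k_a-(s-j),\qquad h=n-(s-1).
\]
These are the amounts of $\alpha$ and $\beta$ that remain for the targets $s,\dots,m$ when, among the targets below $s$, exactly $j,\dots,s-1$ are attacked and none is protected.

\section{Structured Strategies of the Attacker}

For a cell with $s\le k$, define $U_{j,s}$ as follows.
\begin{description}
\item[(U1)] If $s\le n$ and $a\le c_s\phi_s$, and either $j=s$ or both $a>c_s\phi_{s-1}$ and $h<c_s\phi_j$, then
\[
U_{j,s}=\Phi(j,s-1)+ah/c_s .
\]
\item[(U2)] If $j<s\le n$, $\;c_s\phi_s-1<a\le c_s\phi_s$ and $c_s\phi_j\le h$, then
\[
U_{j,s}=(a-c_{s+1}\phi_s)\phi_j+\Phi(j+1,s-1)+h\phi_s .
\]
\item[(U3)] If $s>n$ and $c_s\phi_{s-1}<a\le c_s\phi_s$, then $U_{j,s}=\Phi(j,n)$.
\end{description}
All other entries are $0$. This is the matrix of~\cite[Theorem~1]{eb20}, where the cell $(j,s)$ is written $(i,i+r)$ with $i=k-s+1$ and $r=s-j$.

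\begin{lemma}\label{lem:U}
At a cell satisfying (U1) or (U3), let
\begin{equation}\label{eq:a1}
\alpha=\Bigl(\underbrace{0,\dots,0}_{j-1},\ \underbrace{1,\dots,1}_{s-j},\ \frac{u}{\phi_s},\dots,\frac{u}{\phi_m}\Bigr),\qquad u=\frac a{c_s}.
\end{equation}
At a cell satisfying (U2), let
\begin{equation}\label{eq:a2}
\alpha=\Bigl(\underbrace{0,\dots,0}_{j-1},\ \delta,\ \underbrace{1,\dots,1}_{s-j-1},\ \frac{\phi_s}{\phi_s},\dots,\frac{\phi_s}{\phi_m}\Bigr),\qquad \delta=a-c_{s+1}\phi_s .
\end{equation}
Then $\alpha\in P(k_a)$, and $v(\alpha,\beta)\ge U_{j,s}$ for all $\beta\in P(n)$.
\end{lemma}

\begin{proof}
In \eqref{eq:a1}, the conditions give $0<u\le\phi_s$, and $u>\phi_{s-1}$ if $j<s$. In \eqref{eq:a2}, they give $\delta=a+1-c_s\phi_s\in(0,1]$. In both cases, therefore, the coordinates lie in $[0,1]$ and add up to $s-j+a=k_a$, and the sequence $\phi_i\alpha_i$ is nondecreasing. So the defender can do no better than to leave the first $n$ targets unprotected, which yields $\sum_{i\le n}\phi_i\alpha_i=U_{j,s}$. \qed
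\end{proof}

\section{Dual Analysis: Structured Strategies of the Defender}

For a cell with $a\ge1$, define $W_{j,s}$ as follows.
\begin{description}
\item[(W1)] If $c_s\phi_{j-1}\le h\le c_s\phi_j$, then
\[
W_{j,s}=\Phi(j,s-1)+ah/c_s .
\]
\item[(W2)] If $j<s$ and $c_{s-1}\phi_{j-1}\le h+1<1+c_s\phi_{j-1}$, then
\[
W_{j,s}=a\phi_{j-1}+\Phi(j,s-2)+(h+1-c_s\phi_{j-1})\phi_{s-1}.
\]
\end{description}
All other entries, including those with $a<1$, are $+\infty$.

\begin{lemma}\label{lem:W}
At a cell satisfying (W1) or (W2), let, respectively,
\begin{align}
\beta&=\Bigl(\underbrace{1,\dots,1}_{s-1},\ \frac t{\phi_s},\dots,\frac t{\phi_m}\Bigr), && t=\frac h{c_s},\label{eq:b1}\\
\beta&=\Bigl(\underbrace{1,\dots,1}_{s-2},\ \gamma,\ \frac t{\phi_s},\dots,\frac t{\phi_m}\Bigr), && t=\phi_{j-1},\quad\gamma=h+1-c_st.\label{eq:b2}
\end{align}
Then $\beta\in P(n)$, and $v(\alpha,\beta)\le W_{j,s}$ for all $\alpha\in P(k_a)$.
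\end{lemma}

\begin{proof}
In both cases $\phi_{j-1}\le t\le\phi_j\le\phi_s$, and the inequalities of (W2) say that $t/\phi_{s-1}\le\gamma<1$. So the coordinates lie in $[0,1]$, and they add up to $s-1+h=n$. Moreover, $\phi_i\beta_i\ge t$ for $j\le i<s$, and $\phi_i\beta_i\le t$ for all other $i$. The usual threshold estimate for a sum of largest terms (cf.~\cite{ot}) now gives
\[
v(\alpha,\beta)=k_at+\sum_{i=1}^m\alpha_i(\phi_i\beta_i-t)\le k_at+\sum_{i=j}^{s-1}(\phi_i\beta_i-t).
\]
The right-hand side equals $at+\sum_{i=j}^{s-1}\phi_i\beta_i=W_{j,s}$. \qed
\end{proof}

\begin{remark}\label{rem:W}
With $i=m-s+1$ and $r=s-j$, $W$ is the matrix of~\cite[Theorem~3]{eb20}, except that the condition $a\le m-s$ is also imposed there. That condition cannot be kept. For $\phi=(1,10,11)$, $k_a=2$ and $k_d=1$, only the cells $(1,1)$ and $(1,2)$ have $1\le a\le m-s$. Neither satisfies (W1) or (W2), so every entry would be infinite.
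\end{remark}

\section{Computation of $v^*$}

Put $j_0=0$ and
\begin{equation}\label{eq:js}
j_s=\max\bigl\{0,\ \min\{s,\ s-k_a+\lfloor c_s\phi_s\rfloor\}\bigr\}\qquad(1\le s\le m).
\end{equation}
These numbers encode all the conditions on $a$ in (U1)--(U3).

\begin{lemma}\label{lem:round}
At every cell $(j,s)$ we have $\;j\le j_s\iff a\le c_s\phi_s$. If $j<s$, then also
\[
j>j_{s-1}\iff a>c_s\phi_{s-1},\qquad\qquad j\ge j_s\iff a>c_s\phi_s-1 .
\]
\end{lemma}

\begin{proof}
The first equivalence holds because $1\le j\le s$ and $a$ is an integer. For the others, apply it to the cells $(j,s-1)$ and $(j+1,s)$, where $a$ becomes $a+1$, and use \eqref{eq:c}. \qed
\end{proof}

\begin{theorem}\label{thm:value}
Let $0<\phi_1\le\dots\le\phi_m$, $1\le k_a\le m$ and $1\le k_d<m$. Then
\[
v^*=\max_{j,s}U_{j,s}=\min_{j,s}W_{j,s},
\]
and there is a saddle point $(\alpha^*,\beta^*)$ with $\alpha^*$ of the form \eqref{eq:a1} or \eqref{eq:a2} and $\beta^*$ of the form \eqref{eq:b1} or \eqref{eq:b2}.
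\end{theorem}

\begin{proof}
It suffices to find an entry given by (U1), (U2) or (U3) that equals an entry of $W$. By Lemmas~\ref{lem:U} and~\ref{lem:W}, the corresponding vectors then form a saddle point with this value, no entry of $U$ is larger, and no entry of $W$ is smaller.

Suppose first that $j_n\ge1$. Let $s$ be the least index such that
\begin{equation}\label{eq:cross}
s+c_{s+1}\phi_{j_s}>n .
\end{equation}
This inequality fails at $0$ and holds at $n$. Hence $1\le s\le n$, and then \eqref{eq:cross} forces $j_s\ge1$. With $h=n-s+1$, its failure at $s-1$ and its validity at $s$ read
\begin{equation}\label{eq:sand}
c_s\phi_{j_{s-1}}\le h<1+c_{s+1}\phi_{j_s}.
\end{equation}

\smallskip\noindent
\textit{Case 1: $h<c_s\phi_{j_s}$.} By the left half of \eqref{eq:sand}, there is a $j$ with
\[
j_{s-1}<j\le j_s\qquad\text{and}\qquad c_s\phi_{j-1}\le h<c_s\phi_j .
\]
By Lemma~\ref{lem:round}, the cell $(j,s)$ satisfies (U1). In particular $a\ge 1$, so it also satisfies (W1). The two entries are the same expression.

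\smallskip\noindent
\textit{Case 2: $h\ge c_s\phi_{j_s}$.} Put $j=j_s$. By the right half of \eqref{eq:sand},
\begin{equation}\label{eq:two}
c_s\phi_j\le h<1+c_{s+1}\phi_j .
\end{equation}
Thus $\phi_j/\phi_s<1$, so $j<s$. By Lemma~\ref{lem:round}, the cell $(j,s)$ satisfies (U2), and in particular $a\ge1$. Passing to the cell $(j+1,s+1)$ preserves $a$ and lowers $h$ by one, so \eqref{eq:two} is exactly condition (W2) at that cell. Both entries equal
\[
a\phi_j+\Phi(j+1,s-1)+h\phi_s-c_{s+1}\phi_j\phi_s .
\]

\smallskip\noindent
\textit{Case 3: $j_n=0$.} In this remaining case, \eqref{eq:c} and \eqref{eq:js} give $j_s=s$ for all $s\ge k_a$, so $n<k_a$. Let $s$ be the least index above $n$ with $j_s\ge1$. Then $s\le k_a$ and $j_{s-1}<1\le j_s$, so the cell $(1,s)$ satisfies (U3) by Lemma~\ref{lem:round}. The cell $(1,n+1)$ has $a=k_a-n\ge1$ and $h=0$, so it satisfies (W1). Both entries equal $\Phi(1,n)$. \qed
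\end{proof}

Algorithm~\ref{alg} records the choices made in the proof.

\begin{algorithm}
\caption{The value and a saddle point}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $0<\phi_1\le\dots\le\phi_m$ and $k_a,k_d$
\State Compute $c_1,\dots,c_{k+1}$ and $j_1,\dots,j_k$
\If{$j_n\ge1$}
  \State $s\gets$ least index with $s+c_{s+1}\phi_{j_s}>n$; \quad $h\gets n-s+1$
  \If{$h<c_s\phi_{j_s}$}
    \State $j\gets$ least index with $h<c_s\phi_j$; \quad select $U_{j,s}$ and $W_{j,s}$
  \Else
    \State select $U_{j_s,s}$ and $W_{j_s+1,s+1}$
  \EndIf
\Else
  \State $s\gets$ least index above $n$ with $j_s\ge1$; \quad select $U_{1,s}$ and $W_{1,n+1}$
\EndIf
\State \textbf{Output}: the common entry $v^*$, and the vectors $\alpha^*,\beta^*$ of Lemmas~\ref{lem:U} and~\ref{lem:W}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:time}
Under the assumptions of Theorem~\ref{thm:value}, with the costs given in sorted order, Algorithm~\ref{alg} computes $v^*$, $\alpha^*$ and $\beta^*$ in $\mathcal{O}(m)$ time. Apart from forming the sum $c_1$ and writing out the two vectors, it takes $\mathcal{O}(k)$ time.
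\end{theorem}

\begin{proof}
We have $c_{s+1}=c_s-1/\phi_s$. By \eqref{eq:c}, $s+c_s\phi_s$ is nondecreasing in $s$, and hence so is $j_s$. One counter running from $0$ to at most $k$ therefore gives $j_1,\dots,j_k$, even without a rounding operation. What remains is at most two scans of length at most $k$ and the evaluation of one entry of $U$. \qed
\end{proof}

The bound $\mathcal{O}(k)$ of~\cite[Theorem~2]{eb20} has to be read in this way. Indeed, for $k_a=n=1$ we have $k=1$, while $v^*=1/c_1$ depends on all $m$ costs.

\begin{corollary}\label{cor}
Let $U_{j,s}$ be the entry and $(\alpha^*,\beta^*)$ the saddle point selected by Algorithm~\ref{alg}.
\begin{enumerate}
\item[(a)] The sequence $\phi_i\alpha_i^*$ is nondecreasing, it is constant for $i\ge s$, and its first $n$ terms add up to $v^*$.
\item[(b)] The targets attacked with positive probability are $j,\dots,m$.
\item[(c)] If $s\le n$, the targets protected with positive probability are $s,\dots,m$. If $s>n$, the defender always protects $n+1,\dots,m$.
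\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) are contained in the proof of Lemma~\ref{lem:U}. Part (c) follows from \eqref{eq:b1} and \eqref{eq:b2}, since $t<\phi_s$ in Cases~1 and~2, $\gamma<1$ in Case~2, and $t=0$ in Case~3. \qed
\end{proof}

\begin{remark}
Other saddle points need not have this shape. For $\phi=(1,10,10)$ and $k_a=k_d=2$, the value is $1$ and $\alpha=(1,0.9,0.1)$ is optimal, although $(\phi_i\alpha_i)=(1,9,1)$ is not monotone.
\end{remark}

\begin{example}
Let $\phi=(1,2,3,4,5)$, $k_a=3$ and $k_d=1$. Then $n=4$ and $(j_1,\dots,j_4)=(0,1,2,2)$, and \eqref{eq:cross} first holds at $s=4$. Since $h=1\ge c_4\phi_2=0.9$, Case~2 applies. It gives $\alpha^*=(0,0.2,1,1,0.8)$, $\beta^*=(1,1,1,0.6,0.4)$ and $v^*=7.4$.
\end{example}

\section{Conclusion}

For the zero-sum additive security game with positive sorted costs, we derived the attacker's value formula, the corrected defender's formula, a structured saddle point and the linear time bound from the first crossing in \eqref{eq:cross}, together with one case in which the defender plays a pure strategy. Each player's strategy certifies the optimality of the other's, so no necessary conditions for optimality had to be established.

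The argument relies on both players ranking the targets in the same order. A natural question is whether an equally direct choice of breakpoints exists in the general-sum games of~\cite{kcp,cb}, where the rankings may differ.

\appendix

\section{Proof of Lemma~\ref{lem:marg}}

\begin{proof}
The inclusion probabilities of a random $l$-element set lie in $[0,1]$ and add up to $l$. The converse is Madow's systematic sampling~\cite{madow}. Given $z\in P(l)$, partition $[0,l)$ into consecutive half-open intervals of lengths $z_1,\dots,z_m$. Draw $\theta$ uniformly from $[0,1)$, and select $i$ if the $i$th interval contains one of the $l$ points $\theta,\theta+1,\dots,\theta+l-1$. Since $z_i\le1$, this interval contains at most one of the points, and it contains one with probability $z_i$. In particular, exactly $l$ indices are selected. \qed
\end{proof}

\section{Zero Costs and Trivial Budgets}

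If $k_a=0$ or $k_d=m$, every payoff is $0$. If $k_d=0$, the attacker takes the $k_a$ costliest targets.

If some costs are zero, keep only the $m'$ targets of positive cost, and replace the budgets by $\min(k_a,m')$ and $\min(k_d,m')$. Every action of the reduced game extends to an action of the original game by adding targets of zero cost, which changes no payoff. Conversely, the positive-cost targets of any original action are contained in a reduced action, and enlarging its own set never hurts a player. Hence a saddle point of the reduced game extends to a saddle point of the original game with the same value, and the $\mathcal{O}(m)$ bound holds for all nonnegative sorted costs.

\end{document}
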